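# Adaptive Stochastic Optimization on Paths: Many Independent Targets with Range-Limited Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

General approximation ratios for adaptive stochastic optimization (ASO) on paths grow with the logarithm of the number of scenarios, and hence linearly with the number of independent targets. We remove this dependence when the targets are independent and the tests available for a target depend only on the travel distance to it. Tests of the same target may be noisy, costly, and arbitrarily correlated. For an undirected graph with $n$ locations and unit edges, and an integer-valued monotone submodular objective with goal $Q$, our algorithm *Survey and Pursue* has ratio $O(\log^3 n\,\log 2Q)$. Its running time is polynomial when the possible histories of each single target are listed. The main step is a structural theorem: up to polylogarithmic factors, one fixed tour, with detours that each react to a single target, gains value as efficiently as any adaptive policy. If each target may instead have two tests at unrelated locations, no polynomial-time algorithm has a polylogarithmic ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

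## 1 Introduction

A search robot usually sees things before it reaches them. Consider an unmanned aerial vehicle (UAV) flying over a flooded town in which any of several hundred buildings may shelter a survivor. From far away, it gets unreliable readings of many buildings. From closer, it gets better readings of a few. To rescue someone, it must go all the way. Which alarms should it follow, and when should it resume the survey?

This is adaptive stochastic optimization (ASO) on paths, as formulated by Lim, Hsu and Lee [1]. They asked which subclasses can be solved near-optimally, and gave two conditions under which an unlikely history implies progress toward the goal. These conditions suit the search for one victim. With many buildings, however, a history can be exponentially unlikely before anyone is rescued, and the resulting bound is at least linear in the number of buildings.

Independence of the buildings does not immediately help, because they share the travel. One move brings many of them into range, and an optimal policy may choose its direction by pooling hundreds of weak readings.

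We show that such pooling is worth only a polylogarithmic factor under two conditions: different sites are *independent*, and the tests of each site are *concentric*, meaning that each is available within some travel distance of a common center. On undirected graphs with unit edges, this gives an $O(\log^3 n\,\log 2Q)$-approximation for integer-valued monotone submodular objectives. The ratio has no further dependence on the number of sites, the number of tests, or the probabilities. The running time is polynomial in the total number of single-site histories.

The geometric condition cannot simply be dropped. Priors made of independent pairs of locations admit a logarithmic ratio on sets, but no polylogarithmic ratio on paths unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Related Work

The closest work is Recursive Adaptive Coverage [1], which builds on the adaptive traveling salesperson algorithm of [2]. For $M$ listed scenarios, Navidi, Kambadur and Nagarajan [3] obtain ratio $O(\log^{2+\epsilon} n\,(\log M+\log Q))$, and Tan, Ghuge and Nagarajan [4] reduce the number of adaptive rounds. Belgi and Nutov [5] recently gave a polynomial-time $O(\log n)$-approximation for submodular orienteering, and ratio $O(\log^2 M)$ for identifying the scenario. These results allow correlations that we exclude. In our setting, however, $M$ is exponential in the number of sites. Adaptive submodularity [6] does not apply either, since a good reading raises the value of a visit.

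For independent locations, submodular maximization has a constant adaptivity gap under routing constraints [7]. Constant ratios are also known for bandits with metric switching costs [8], stochastic $k$-TSP [9], and Markov games with switching costs [10]. In those models, each random process is accessed at one location. Range-dependent sensing appears in planning benchmarks such as RockSample [11]. We know of no earlier polylogarithmic guarantee for the model studied here.

Our proof adapts several existing ideas. Charging for travel resembles Weber's proof of the Gittins index theorem [12], and simulated copies of observations are used in [7]. The multiscale argument is a form of chaining with mutual information [13], with volume ratios that telescope as in [14]. Our planner is a Lagrangian form of recursive greedy [15, 16], and its repeated use is analyzed in the manner of [3, 17].

## 3 Preliminaries

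The agent walks on a connected undirected graph with $n$ locations, unit edges, distance $d$, and starting location $r$. Integer edge lengths can be modeled by subdivision, with the new vertices counted in $n$. Put $L=\max(1,\log_2 n)$.

There is a finite set of *tests*, partitioned into *sites*. A test $e$ has an integer cost $c(e)\ge0$, a set of locations from which it can be performed, and an unknown outcome $\xi(e)$. The *scenario* $\xi$ is drawn once from a known prior. Repeated noisy readings are modeled as separate tests. In the UAV task, a site is a building, and its tests are the readings and the final visit.

A *history* $\psi$ is a set of test–outcome pairs. Its part $\psi_y$ at site $y$ is a *local history*. Each local history $h$ earns a set $\langle h\rangle$ of *prizes*, with $\langle\emptyset\rangle=\emptyset$ and $\langle h\rangle\subseteq\langle h'\rangle$ whenever $h\subseteq h'$. Write $\langle\psi\rangle=\bigcup_y\langle\psi_y\rangle$.

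The objective $f$ is a monotone submodular function on sets of prizes, with values in $\{0,\dots,Q\}$ and $f(\emptyset)=0$. We assume that performing all tests always gives value $Q$. Taking $\langle h\rangle=h$ gives an arbitrary monotone submodular function of test–outcome pairs. Prizes can also express local goals that require several tests together. For any set function $g$, write $g(A\mid B)=g(A\cup B)-g(B)$.

**Problem 1.** *Find a policy that starts at $r$, always reaches a history with $f(\langle\psi\rangle)=Q$, and minimizes the expected sum $C(\pi)$ of travel and test costs.*

We write $\pi^*$ for an optimal policy. The input gives $f$ by a value oracle and lists every possible local history with its probability and prizes. This list has polynomial size when, for example, each site has logarithmically many tests with a bounded number of outcomes.

## 4 A Class of Problems

We consider instances that satisfy two conditions.

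**Independence.** The outcome vectors of different sites are mutually independent. Their distribution within a site is arbitrary.

**Concentricity.** Each site $y$ has a *center*, which is a nonempty set of locations. Let $d(y,x)$ be the distance from location $x$ to that center. Each test $e$ of $y$ has an integer *range* $R(e)\ge0$, and can be performed from $x$ exactly when $d(y,x)\le R(e)$.

Both conditions survive conditioning on a history $\psi$. The *residual instance* has the unperformed tests, the posterior distribution, the additional prizes, the objective $f(\cdot\mid\langle\psi\rangle)$, and the goal $Q_\psi=Q-f(\langle\psi\rangle)$.

The marginal likelihood rate bound (MLRB) of [1] requires the remaining value to shrink by a constant factor whenever the likelihood of the history halves. The marginal likelihood bound (MLB) requires the remaining value to be at most $G$ times that likelihood, and gives a ratio containing the factor $\log G$.

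**Proposition 1.** *For every $t\ge4$, there is an independent, concentric instance with $t+1$ sites and $Q=1$ that is not adaptive submodular, violates MLRB, and requires $\log_2G\ge t$ in MLB. Every fixed sequence of actions, stopped upon coverage, has expected cost $\Omega(\sqrt t)\,C(\pi^*)$.*

All proofs are in the supplementary material.

## 5 Algorithm

A *pursuit* of site $y$ is a decision tree that uses only tests of $y$ and may stop at any time. When launched at distance $k$ from the center, it advances along a shortest path whenever its next test requires it, and returns when it stops. If it performs the set of tests $T$, it costs

$$c_k(T)=\sum_{e\in T}c(e)+2\Big(k-\min_{e\in T}R(e)\Big)^+,\qquad c_k(\emptyset)=0. \tag{1}$$

A *plan* is a fixed tour from $r$ together with a set $P$ of pursuits launched from locations on the tour. Let $c(P)$ be the sum of their expected costs. Let $F(P)$ be the expected value of $f$ on the union of the prizes that they earn separately. The function $F$ is monotone submodular, and executing the plan gains at least $F(P)$ in expectation.

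*Survey and Pursue* (SAP) repeatedly finds and executes an efficient plan for the residual instance. It replaces $F$ by its average $\hat F$ over sampled scenarios, which is also monotone submodular.

To choose the tour, SAP uses the following result of [14]. In polynomial time, one can sample a weighted tree containing the locations whose distances are at least $d$, and at most $c_1Ld$ in expectation, for an absolute constant $c_1$. Our diameter is less than $n$, so the tree has depth at most $H=O(L)$ when rooted at $r$.

For a tree node $u$, put $a_u=H+1-\operatorname{depth}(u)$. For a set $N$ of pursuits launched in the subtree of $u$, let $\operatorname{cost}_u(N)$ be $c(N)$ plus the length of the subtree joining their launch points to $u$.

**Algorithm 1** SAP

```
procedure SAP
    perform every zero-cost test available at r
    while Qψ > 0: execute FINDPLAN(ψ) and update ψ

procedure FINDPLAN(ψ)
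    sample scenarios from the posterior to define F̂
    for α = Qψ, Qψ/2, Qψ/4, ... while α ≥ αmin:
        for each of κ sampled trees:
            N ← GROW(r, ∅)
            if F̂(N) ≥ τ: return N, toured in depth-first order
    return a plan that performs all remaining tests

procedure GROW(u, P)
    N ← ∅
    if u is a location:
        for each site y:
            add to N a pursuit p of y from u (possibly empty)
                that maximizes F̂(p | P ∪ N) − α c(p)
    for each child w of u:
        N′ ← GROW(w, P ∪ N)
        if a_u F̂(N′ | P ∪ N) ≥ α cost_u(N′): N ← N ∪ N′
    return N
```

Here $\tau=Q_\psi/(160L(H+2))$. The sample size, $\kappa$, and $\alpha_{\min}$ are set in Section A.4. The best pursuit is found by dynamic programming over the local histories of one site.

## 6 Analysis

Our main theorem compares plans with unrestricted policies. It places no limit on the size of a site.

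**Theorem 1.** *Assume independence and concentricity. Let $B$ be a positive integer, and suppose some policy always costs at most $B$ and has expected value at least $v>0$. Then there is a plan $S$, with one pursuit per site and a tour of length at most $6B$, such that*

$$F(S)\ge\frac{v}{40L},\qquad c(S)\le 1600L^2B\,\frac{F(S)}{v}.$$

The proof treats each move toward a site as a subsidy to that site's own decision problem. The policy can steer toward sites where subsidies are unexpectedly useful. However, a coarse description of its route carries little information, and a fine adjustment changes each site's subsidy only slightly. Combining these facts over all scales bounds the benefit of steering.

**Theorem 2.** *For independent, concentric instances of Problem 1, SAP is a randomized policy $\pi$ that runs in time polynomial in the input size and $\log Q$, and satisfies*

$$C(\pi)=O(L^3\log 2Q)\,C(\pi^*).$$

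A polylogarithmic loss is unavoidable. Sites with one deterministic test already encode group Steiner tree, which has no $O(\log^{2-\epsilon}n)$-approximation unless NP has quasi-polynomial Las Vegas algorithms [18].

ASO on sets is the case $n=1$, where concentricity is automatic.

**Corollary 1.** *For independent sites with test costs and no travel, SAP has ratio $O(\log 2Q)$.*

On paths, independence alone does not suffice.

**Theorem 3.** *Consider independent sites with at most two tests each, where every test is free, is binary, and is available at one location. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy achieves ratio $O(\log^a n)$ for any constant $a$. This holds even on trees, with $Q\le n$, a truncated coverage objective, and equal outcomes for the two tests of each site.*

## 7 Application: Noisy Informative Path Planning

Consider $t$ independent objects on a grid with obstacles. Each has a finite set of readings, whose availability depends on travel distance. Accuracies, costs, and ranges may differ between objects, and errors on the same object may be correlated.

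### 7.1 Equivalence Class Determination

Following [1, 19], associate each complete vector of readings of an object with a class, such as its most likely label. Award the object's prize once its local history determines that class. To classify any $k\le t$ objects, let $f(A)=\min(k,|A|)$.

### 7.2 Search and Rescue

Suppose each object is a building that may contain a victim, and has a range-zero test that inspects it and rescues the victim if there is one. The UAV must rescue $k\le t$ victims, or rescue all victims and establish that none remain.

Give a building one prize when its victim is rescued. Give it another when it is known to need no further attention. If $i$ and $j$ count the two kinds of prizes, set

$$f=kt-(k-i)^+(t-j).$$

This is the standard OR construction [20]. It is monotone submodular, and reaches $Q=kt$ exactly when the task is complete. Theorem 2 now gives the following.

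**Corollary 2.** *Both tasks have $O(L^3\log 2t)$-approximate policies, with running time polynomial in the size of the map and the lists of local histories.*

## 8 Conclusion

For independent sites with concentric tests, a vehicle can plan nearly optimally without enumerating joint scenarios. It suffices to alternate fixed surveys with single-site decisions, and to replan between tours. Two tests at unrelated locations are enough to destroy polylogarithmic approximability, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our results are theoretical, and we have not optimized the constants. They do not cover sensors that merge several sites into one reading. The best exponent of $\log n$ remains open.

# Supplementary Material

## A.1 Proof of Proposition 1

Take a star with center $r$ and $t$ leaves. Each leaf is the center of a site with an independent bit that is one with probability $t^{-1/2}$. Two free tests reveal the bit: a *hint* of range one and a *pickup* of range zero. One further site has a deterministic test of cost $t$ at $r$. The value becomes one after a positive pickup or that last test.

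The history of $t$ positive hints has value zero and likelihood at most $2^{-t}$. It violates MLRB and forces $G\ge2^t$. It also raises a pickup's expected marginal value from $t^{-1/2}$ to one.

Following the hints costs at most $1+te^{-\sqrt t}=O(1)$ in expectation. A fixed sequence succeeds within cost $\sqrt t/2$ with probability at most $1/2$. ∎

## A.2 Single-Site Problems

Fix a site, a monotone submodular function $g$ on prizes, and a price $\lambda>0$. For a local history $h$ and a distance $k$, define

$$U^g_\lambda(h,k)=\max_\sigma\ \mathbb E\big[g(\langle h'\rangle)-g(\langle h\rangle)-\lambda c_k(\sigma)\,\big|\,h\big].$$

Here $\sigma$ ranges over pursuits that continue from $h$, the history $h'$ is where $\sigma$ ends, and $c_k(\sigma)$ is (1) applied to the tests that $\sigma$ performs. We use three properties.

- **(U1)** $U$ is nonnegative. It does not increase when $\lambda$ increases or the marginals of $g$ decrease.
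- **(U2)** $0\le U^g_\lambda(h,k-1)-U^g_\lambda(h,k)\le2\lambda$.
- **(U3)** Every pursuit $\sigma$ from $h$ satisfies

$$\mathbb E\big[g(\langle h'\rangle)-g(\langle h\rangle)+U^g_\lambda(h',k)\,\big|\,h\big]-U^g_\lambda(h,k)\le\lambda\,\mathbb E[c_k(\sigma)\mid h].$$

The first two follow from the definition and (1). For (U3), follow $\sigma$ by an optimal continuation and use the subadditivity of $c_k$.

Fix a price $\mu>0$ and a collection $z$ of locations containing $r$. Put $d(y,z)=\min_{x\in z}d(y,x)$. We construct the *greedy plan for $z$* by processing the sites in a fixed order. Let $A^z_{<y}$ be the prizes earned by the pursuits already chosen, on a fresh scenario, and set

$$g^z_y(W)=\mathbb E\,f(W\cup A^z_{<y}).$$

Choose a pursuit attaining $U^{g^z_y}_\mu(\emptyset,d(y,z))$, and launch it from a point of $z$ nearest to $y$.

Let $S_z$ be the resulting set of pursuits, $F_z=F(S_z)$, and $A^z$ its random prize set. The sites are independent, so the expected marginal gains telescope to give

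$$F_z=\sum_yU^{g^z_y}_\mu(\emptyset,d(y,z))+\mu\,c(S_z). \tag{2}$$

## A.3 From Policies to Plans

Fix a policy as in Theorem 1. We may assume that it is deterministic and never repeats a test. Write its walk as $x_0=r,x_1,\dots,x_B$, padded with stationary moves. Set

$$\lambda=\frac{v}{400BL},\qquad\mu=\frac{\lambda}{4L},\qquad f^0(W)=\mathbb E\,f(W\cup A^{\{r\}}).$$

For the analysis, we run an auxiliary process alongside the policy. It never affects the policy's actions. It maintains:

- the closest approach $k_y$ to each site, initially $d(y,r)$;
- a local history $h_y$ of true outcomes, initially empty;
- a prize set $W$ containing every $\langle h_y\rangle$, initially empty.

Events of two kinds are processed in chronological order, with ties broken by site.

**A test.** When the policy performs a test of $y$, add its outcome to $h_y$, and add $\langle h_y\rangle$ to $W$.

**A step.** When a move lowers $k_y$ from $i$ to $i-1$, we call $s=(y,i)$ a step. With $g=f^0(\cdot\cup W)$, its *subsidy* is

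$$\delta_s=U^g_\lambda(h_y,i-1)-U^g_\lambda(h_y,i)\in[0,2\lambda].$$

Let $\sigma$ attain $U^g_\lambda(h_y,i-1)$, and let $\gamma$ be its expected gain in $g$ before costs. Then $\gamma\ge\delta_s$ and $\gamma\ge\lambda\,\mathbb E[c_{i-1}(\sigma)\mid h_y]$. Put $\theta=\delta_s/\gamma$, or $\theta=0$ if $\delta_s=0$. Thus

$$\theta\gamma=\delta_s,\qquad\theta\lambda\,\mathbb E[c_{i-1}(\sigma)\mid h_y]\le\delta_s. \tag{3}$$

Using fresh randomness, do the following in order.

1. With probability $\theta$, simulate $\sigma$ on a fresh local scenario drawn conditionally on $h_y$. Add the prizes of the simulated final history to $W$, leaving $h_y$ unchanged.
2. With probability $\theta$, run $\sigma$ on the true scenario. Add its outcomes to $h_y$, and add $\langle h_y\rangle$ to $W$.

The past of this process determines its next event. Conditionally on that past, each site has its prior distribution conditioned on $h_y$. The number of events is bounded. Write $\Sigma=\mathbb E\sum_s\delta_s$.

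We first show that the subsidies account for the policy's value.

**Lemma 1.** $v\le2F_{\{r\}}+3\Sigma+\lambda B$.

*Proof.* Consider the potential

$$\Psi=f^0(W)+\sum_yU^{f^0(\cdot\cup W)}_\lambda(h_y,k_y).$$

The marginals of $f^0$ are at most those of $g^{\{r\}}_y$. By (U1) and (2), initially $\Psi\le2F_{\{r\}}$. At the end, $W$ contains all the policy's prizes, so $\mathbb E\Psi\ge v$.

Enlarging $W$ cannot increase any term of the sum. By (U3), a test $e$ therefore increases $\Psi$ by at most $\lambda c(e)$ in expectation. There is no travel charge because $R(e)\ge k_y$.

At a step, lowering $k_y$ adds $\delta_s$. The simulation adds at most $\theta\gamma=\delta_s$ in expectation. The true run adds at most another $\delta_s$, by (U3) and (3). Summing over events proves the lemma. ∎

Next, we compare the subsidies with gains measured by a greedy plan. For fixed $z$ and a step $s=(y,i)$, define

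$$b^z_s=\theta\,\mathbb E\big[g^z_y(\langle h'\rangle)-g^z_y(\langle h_y\rangle)\,\big|\,h_y\big]\ge0.$$

Here $h_y$ is the history before the step, and the expectation is over a run of that step's pursuit $\sigma$, ending in $h'$. The past determines $b^z_s$.

**Lemma 2.** *There are random variables $\ell^z_s\ge0$ such that $\delta_s\le b^z_s+\ell^z_s$ and $\mathbb E[\sum_s\ell^z_s\mid\xi]\le F_z$.*

*Proof.* Define $\Delta(W)=\mathbb E\,f^0(A^z\mid W)$, averaging only over $A^z$. By submodularity, $\Delta$ is nonincreasing and lies in $[0,F_z]$.

Let $\ell^z_s$ be the expected decrease in $\Delta$ caused by the simulation at step $s$, given the past. Simulations use fresh randomness, so this expectation is unchanged when we also condition on the entire true scenario $\xi$. The total decrease is at most $F_z$, which proves the second claim.

Adding a simulated prize set $P=\langle h'\rangle$ decreases $\Delta$ by

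$$f^0(P\mid W)-\mathbb E\,f^0(P\mid W\cup A^z).$$

Since $W\supseteq\langle h_y\rangle$ and $A^z\supseteq A^z_{<y}$, the subtracted term is at most $g^z_y(P)-g^z_y(\langle h_y\rangle)$. Averaging and using (3) gives $\ell^z_s\ge\delta_s-b^z_s$. ∎

The true runs allow us to bound these gains exponentially. Put

$$D^z_y=\sum_{s=(y,i):\ i>d(y,z)}b^z_s,\qquad K=\mu B+\frac\mu\lambda\sum_s\delta_s.$$

**Lemma 3.** *For every fixed $z$ and $M>0$,*

$$\mathbb E\exp\left(\frac{\sum_y\min(M,D^z_y)-2F_z-2K}{M}\right)\le1.$$

*Proof.* Give a test $e$ the *charge* $\mu c(e)$, and give a step $s$ the charge $\mu\delta_s/\lambda$. The past determines each charge, and the charges sum to at most $K$.

Let $V_y$ be the part of $D^z_y$ accumulated so far, plus $U^{g^z_y}_\mu(h_y,d(y,z))$. Update $V_y$ only at events of site $y$ that begin with $k_y>d(y,z)$, and freeze it afterward. We claim that its expected increase at an event is at most that event's charge $q$.

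For a test that updates $V_y$, this follows from (U3), because $R(e)\ge k_y>d(y,z)$. At a step that updates $V_y$, the accumulated sum rises by $b^z_s$. By (U3), the expected change in the other term is at most

$$\theta\mu\,\mathbb E[c_{d(y,z)}(\sigma)\mid h_y]-b^z_s\le\frac\mu\lambda\delta_s-b^z_s,$$

where we used $d(y,z)\le i-1$ and (3). This proves the claim.

Set $Y_y=\min(1,V_y/M)$, and let $Y'_y$ be its value after the event. By concavity,

$$\mathbb E[1+2Y'_y\mid\text{past}]\le1+2Y_y+2q/M\le(1+2Y_y)e^{2q/M}.$$

Each event changes at most one $Y_y$. Therefore

$$\exp\big(-2(\text{charges so far})/M\big)\prod_y(1+2Y_y)$$

is a supermartingale. By (2), its initial value is at most $e^{2F_z/M}$. At the end, $V_y\ge D^z_y$. The lemma follows from $1+2Y\ge e^Y$ on $[0,1]$. ∎

We will apply Lemma 3 to a random $z$ that depends on the walk. Let $\mathcal B(x,a)$ be the ball of radius $a$ around $x$, and let $J=\lfloor\log_2n\rfloor$.

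For $0\le j<J$, define a sequence $Z_j$ as follows. It starts at $r$. For each positive multiple $t\le B$ of $2^j$, append an independent uniform point of $\mathcal B(x_t,2^j-1)$. Consecutive points are less than $3\cdot2^j$ apart, so $Z_j$ lies on a tour of length at most $6B$. Every location on the walk is within $2^{j+1}-2$ of $Z_j$.

Let $p_j(z\mid\xi)$ be the conditional law of $Z_j$. Let $\nu_j$ be the law of a sequence of the same length that starts at $r$ and chooses each point uniformly within distance $3\cdot2^j$ of its predecessor. Define

$$I_j=\ln\frac{p_j(Z_j\mid\xi)}{\nu_j(Z_j)}.$$

**Lemma 4.** $\sum_{j<J}2^{j+2}I_j\le32B\ln n$.

*Proof.* The predecessor of the point chosen at time $t$ is within $2\cdot2^j$ of $x_t$. That point therefore contributes at most

$$\ln\frac{|\mathcal B(x_t,5\cdot2^j)|}{|\mathcal B(x_t,2^j-1)|}\le\ln\frac{|\mathcal B(x_{t'},2^{j+3})|}{|\mathcal B(x_{t'},2^{j-1})|}$$

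to $I_j$, for every integer $t'\in(t-2^{j-1},t]$. These intervals are disjoint, and each contains at least $2^{j-1}$ integers. Hence

$$2^{j-1}I_j\le\sum_{t'=1}^B\ln\frac{|\mathcal B(x_{t'},2^{j+3})|}{|\mathcal B(x_{t'},2^{j-1})|}.$$

For each $t'$, the sum over $j$ telescopes to at most $4\ln n$. Multiply by eight. ∎

**Proof of Theorem 1.** Let $k^*_y$ be the final closest approach to $y$. Assign step $(y,i)$ to scale $j$ if

$$2^{j+1}-1\le i-k^*_y<2^{j+2}-1.$$

Since $1\le i-k^*_y\le n-1$, every step receives a scale $j<J$. A site has at most $2^{j+1}$ steps at scale $j$, so their subsidies total at most $M_j=2^{j+2}\lambda$. Each such step also satisfies $i>d(y,Z_j)$, because $d(y,Z_j)\le k^*_y+2^{j+1}-2$.

Given $\xi$, the sequence $Z_j$ is independent of the auxiliary process. Lemma 2 thus gives

$$\mathbb E\sum_{s\text{ at scale }j}\delta_s\le\mathbb EF_{Z_j}+\mathbb E\sum_y\min(M_j,D^{Z_j}_y). \tag{4}$$

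Let $\Lambda(z)$ be the exponent in Lemma 3 with $M=M_j$. By Jensen's inequality,

$$\mathbb E[\Lambda(Z_j)-I_j]\le\ln\mathbb E\,e^{\Lambda(Z_j)-I_j}\le\ln\sum_z\nu_j(z)\,\mathbb E\,e^{\Lambda(z)}\le0.$$

The last term of (4) is therefore at most $2\mathbb EF_{Z_j}+2\mathbb EK+M_j\mathbb EI_j$.

Let $F^*$ be the largest $F_z$ over collections $z$ that lie on a tour from $r$ of length at most $6B$. Summing (4) over the at most $L$ scales and applying Lemma 4 yields

$$\Sigma\le3LF^*+2L\Big(\mu B+\frac\mu\lambda\Sigma\Big)+32\lambda BL.$$

Since $\mu=\lambda/(4L)$, this implies $\Sigma\le6LF^*+\lambda B+64\lambda BL$. By Lemma 1,

$$v\le20LF^*+200\lambda BL=20LF^*+v/2.$$

Thus $F^*\ge v/(40L)$. By (2), the corresponding plan has pursuit cost at most $F^*/\mu=1600L^2BF^*/v$. ∎

## A.4 Computing Plans and Covering the Objective

Call a set of pursuits *simple* if it contains at most one for each location–site pair.

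**Lemma 5.** *Let $N=\mathrm{GROW}(u,P)$. Then $\alpha\operatorname{cost}_u(N)\le a_u\hat F(N\mid P)$. Moreover, every simple set $S$ launched in the subtree of $u$ satisfies*

$$(a_u+1)\hat F(N\mid P)-\alpha\operatorname{cost}_u(N)\ge\hat F(S\mid P)-\alpha\operatorname{cost}_u(S).$$

*Proof.* Use induction from the leaves. Partition $N$ and $S$ into parts $N_i$ and $S_i$, one for each site processed at $u$ and one for each child. Let $P_i$ be $P$ together with the parts accepted before part $i$. We claim that

$$a_u\hat F(N_i\mid P_i)-\alpha\operatorname{cost}_u(N_i)\ge\max\{0,\ \hat F(S_i\mid P_i)-\alpha\operatorname{cost}_u(S_i)\}.$$

For a site, this follows from the choice of pursuit and $a_u\ge1$. For a child $w$, the acceptance rule makes the left side the maximum of zero and its value at $N'$. If $S_i$ is nonempty, apply induction with $a_w+1=a_u$, and subtract $\alpha$ times the length of edge $uw$ from both sides. This proves the claim.

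Now sum over the parts. Nonnegativity gives the first assertion. The second follows because, by submodularity and monotonicity,

$$\sum_i\hat F(S_i\mid P_i)\ge\hat F(S\mid P\cup N)\ge\hat F(S\mid P)-\hat F(N\mid P).\qquad∎$$

**Proof of Theorem 2.** Condition throughout on the initial free tests. If they cover $f$, there is nothing to prove. Otherwise, the random cost $C^*$ of $\pi^*$ is always at least one.

*One round.* At history $\psi$, let $B=B(\psi)\in\{1,2,4,\dots\}$ be the least value for which some policy from $r$ always costs at most $B$ and gains at least $Q_\psi/2$ in expectation. Then $B\le B_{\max}=4n+2\sum_ec(e)$.

Apply Theorem 1 to the residual instance with $v=Q_\psi/2$, obtaining a plan $S$ with $F(S)\ge Q_\psi/(80L)$. With probability at least $1/2$, a sampled tree connects its launch points to $r$ with length at most $12c_1LB$. For such a tree and a sufficiently large absolute constant $c_2$,

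$$\alpha\operatorname{cost}_r(S)\le F(S)/4\qquad\text{whenever}\qquad\alpha\le\alpha^*:=\frac{Q_\psi}{c_2L^2B}.$$

Set $\alpha_{\min}=Q_\psi/(2c_2L^2B_{\max})$, and use the same $\kappa$ trees for all prices in the round. Call the round *good* if one of its trees is as above and $|\hat F-F|\le\tau/2$ on all simple sets.

In a good round, for that tree and $\alpha\le\alpha^*$, Lemma 5 gives

$$\hat F(N)\ge\frac{F(S)}{2(H+2)}\ge\tau.$$

Thus FINDPLAN accepts at some price $\alpha\ge\alpha^*/2$. The accepted set satisfies $F(N)\ge\hat F(N)/2$. Tree distances dominate $d$, so by Lemma 5 its expected execution cost is at most

$$2\operatorname{cost}_r(N)\le\frac{2(H+1)\hat F(N)}\alpha=O(L^3)\,B(\psi)\,\frac{F(N)}{Q_\psi}. \tag{5}$$

*Running time and sampling.* A pursuit is a map from local histories to a test or a decision to stop. The logarithm of the number of simple sets is therefore polynomial in the input size. By Hoeffding's inequality and a union bound, a round is good with probability at least $1-\varepsilon$ when the sample size and $\kappa$ are polynomial in the input size and $\log(1/\varepsilon)$.

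Every round performs a new test, and its worst-case cost is at most exponential in a polynomial of the input size. We can thus choose $\varepsilon$, with $\log(1/\varepsilon)$ polynomial, so that all rounds that are not good contribute at most one to the expected cost.

The objective optimized for a single pursuit is a sum over its terminal histories $h$. Each contributes the marginal gains of $\langle h\rangle$ on the samples consistent with $h$, divided by the sample size, minus $\alpha$ times the probability of $h$ times its cost (1). Backward induction over local histories finds the optimum. GROW visits each tree node once, so the running time is polynomial.

*All rounds.* Since $f$ is integer-valued, the sum over rounds of the actual gain divided by $Q_\psi$ is always at most $1+\ln Q$. Let $E_k$ be the event that some round has $B(\psi)=2^k$. By (5),

$$C(\pi)\le1+O(L^3)(1+\ln Q)\sum_{k\ge0}2^k\,\mathbb P(E_k).$$

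At the first such round, the conditional probability that $C^*>2^{k-1}$ is at least $1/2$. For $k=0$, this holds because $C^*\ge1$. For $k\ge1$, its failure would mean that $\pi^*$, truncated at cost $2^{k-1}$, gains at least $Q_\psi/2$ in expectation, contrary to the definition of $B(\psi)$.

Hence $\mathbb P(E_k)\le2\,\mathbb P(C^*>2^{k-1})$, and the last sum is at most $8\,\mathbb EC^*$. Averaging over the initial free tests completes the proof. ∎

## A.5 Hardness without Concentricity

A Label Cover instance has a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Gamma$, and a set of allowed label pairs for each edge. Its value is the largest fraction of edges satisfied by a labeling. Dinur and Steurer [21] prove that, for every constant $c>0$, it is NP-hard to distinguish value one from value at most $(\log N)^{-c}$, where $N$ is the instance size.

**Proof of Theorem 3.** Remove isolated vertices, and duplicate all edges equally so that $m=|\mathcal E|\ge N$. Put

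$$\beta=\lfloor(\log N)^{c/2}/12\rfloor,\qquad q=8\beta,\qquad\ell=q|\Gamma|.$$

For each edge $e=(u,v)$, allowed pair $(a,b)$, and $i\le q$, create a site $(e,a,b,i)$ with an independent bit that is one with probability $1/q$. Both of its tests, a hint and a pickup, reveal the bit. Build a tree as follows.

- For each left vertex $u$ and label $a$, attach to $r$ a path of length $2\ell\deg(u)$. Put the corresponding hints at distinct vertices of its outer half. There are at most $\ell\deg(u)$ of them.
- For each right vertex $v$ and label $b$, attach to $r$ a path of length $\ell\deg(v)$ ending at a *hub*. Put each corresponding pickup at the end of its own path of length $\ell$ from that hub.
- Put one deterministic test at the end of a separate path of length $\beta\ell m+1$ from $r$.

A positive pickup covers its edge $e$, and the deterministic test covers all edges. Let $f$ count covered edges, truncated at $Q=\lceil m/2\rceil$. The construction has polynomial size.

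*Value one.* Read all hints for a satisfying labeling. Then visit its hubs, making one positive pickup for each edge that has one among the sites of its assigned pair. This costs at most $8\ell m$, including the return to $r$. Each edge is covered independently with probability at least $1-1/e$, so the quota is missed with probability at most $e^{-m/30}$. In that case, perform the deterministic test. For large $N$, the expected cost is at most $9\ell m$.

*Small value.* The value is now at most $1/(128\beta^2)$. Consider the first $\beta\ell m$ moves of any policy. The deterministic test is out of reach. Give each left vertex the list of labels for which a hint was read, and each right vertex the list of labels whose hub was reached. By the travel bound, the two list sizes of an edge sum to at most $\beta$ on average. At most $m/8$ edges have a sum above $8\beta$.

Call a pickup *informed* if its hint was read earlier. An edge with an informed pickup has an allowed pair in its lists. If its list sizes sum to at most $8\beta$, choosing labels uniformly from the lists satisfies it with probability at least $1/(16\beta^2)$. There are therefore at most $m/8$ such edges. In total, informed pickups cover at most $m/4$ edges.

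There are at most $\beta m$ uninformed pickups, and each is positive with conditional probability $1/q$. Their expected number of successes is at most $m/8$. With probability at least $1/2$, fewer than $m/4$ succeed, and the quota is missed.

Thus every policy costs more than $\beta\ell m$ with probability at least $1/2$ in the second case. In the first case, a policy with ratio at most $\beta/36$ does so with probability at most $1/4$. Repeated simulation distinguishes the cases. Since $\log n=O(\log N)$ and $c$ is arbitrary, any polylogarithmic ratio would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
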